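# Approximation Schemes for the Constrained Binary Identification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A target is drawn from a known distribution $P$ on $n$ objects and has to be identified by membership queries at minimum expected cost. Karbasi and Zadimoghaddam studied three constrained versions of this problem. They obtained $4\mathrm H[P]+2$ queries when every query must be connected in a given graph, an $O(\log\log n)$-approximation when the cost of a query depends on its size, and an $O(\log n)$-approximation when the cost is submodular.

We bring the first two guarantees arbitrarily close to the optimum and show that the third is tight. Under graph constraints, we give a deterministic polynomial time algorithm with approximation ratio $1+o(1)$ for all connected graphs and all distributions. The best ratio previously available, through later work on the twenty questions game, was 2. We also prove that this problem is strongly NP-hard, so it has no fully polynomial scheme unless P = NP. For size-dependent costs, we give a $(1+\epsilon)$-approximation whose running time is $2^{O(1/\epsilon^3)}$ times a fixed polynomial. For submodular costs, we prove that no algorithm making polynomially many value queries achieves ratio $o(\log n)$.

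**Keywords and phrases** Binary Identification Problem, Twenty Questions, Approximation Schemes, Graph Minors, Submodular Functions, Entropy.

## 1 Introduction

In the game of twenty questions, a target $t_*$ is drawn from a distribution $P=(p_1,\dots,p_n)$ on $\mathcal N=\{1,\dots,n\}$. A player must determine it by asking whether it lies in sets $Q\subseteq\mathcal N$ of her choice. When all sets are allowed and cost the same, a Huffman tree is an optimal strategy, and its cost lies between $\mathrm H[P]$ and $\mathrm H[P]+1$ [3].

Karbasi and Zadimoghaddam [13] asked what can be achieved efficiently when some queries are forbidden or expensive. We return to their models, which come from two applications.

### Network Tomography

A base station looks for one faulty node of a network, and a group of nodes can be tested together only if it is connected. The main theorem of [13] finds the target with $4\mathrm H[P]+2$ such queries on average. A later theorem of Dagan, Filmus, Gabizon and Moran [4] readily gives $\mathrm H[P]+1$, and hence a 2-approximation. The additive term cannot be lowered, because one query is needed however small the entropy is. Further progress therefore requires a comparison with the best strategy for the given graph.

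We give a polynomial time algorithm that comes within a factor $1+o(1)$ of that strategy (Theorem 4). We also prove that finding the best strategy is strongly NP-hard (Theorem 6). NP-hardness was conjectured in [13].

### Interactive Content Search

When a person answers the queries, a large set takes more effort than a small one. If querying $Q$ costs $C(|Q|)$ for a non-decreasing function $C$, the algorithm of [13] has ratio $O(\log\log n)$. We obtain ratio $1+\epsilon$ for every such function, in a running time whose exponent does not depend on $\epsilon$ (Theorem 9).

If the cost is a non-decreasing submodular function of $Q$, the ratio given in [13] is $O(\log n)$. We show that this order is optimal in the value oracle model, even for the uniform distribution and matroid rank functions (Theorem 13).

## 2 Related Work

For an explicit list of allowed tests, the binary identification problem is NP-hard [11]. It has an $O(\log n)$-approximation for arbitrary costs and probabilities [7], and this order is optimal unless P = NP [2]. In our setting the tests are given implicitly and may be exponentially many.

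We know of no earlier approximation scheme for the graph model or the size-dependent model of [13]. For graphs, the closest result is [4, Theorem 3.1]. It states that on a linearly ordered set, comparison and equality queries identify the target with at most $\mathrm H[P]+1$ queries on average, by a strategy computable in polynomial time. We use it as a subroutine.

For size-dependent costs, Bruno and Vaccaro [1] recently treated the case in which sets of size at most $k$ cost one and larger sets are forbidden. They give subexponential exact algorithms and a strategy within one query of the optimum. Like them, we decompose a strategy along the path that always enters the larger subtree. Subadditive batch costs have been studied for sequential testing [8], and average-case graph search has been studied with vertex queries [19]. Both problems differ from ours.

Several of our tools are borrowed.

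- Section 3 uses the graph minor theory of Robertson and Seymour, in the colorful form of Protopapas, Thilikos and Wiederrecht [15], whose minor test rests on [14]. Deriving algorithms from well-quasi-ordering in this way goes back to Fellows and Langston [5]. Our hardness proof uses a literal-clause incidence graph, as do reductions for connected partitions [10].
- Section 4 uses the randomly shifted separation of time scales that Sitters [17] developed for minimum latency problems. It also uses the classical idea of rounding the states of a dynamic program [12].
- Section 5 hides a random matroid behind a uniform one, following Goemans et al. [6] and Svitkina and Fleischer [18].

## 3 Graph Constraints

The following conventions hold throughout. We assume that $n\ge2$ and that the $p_i$ are positive rationals. The length of the input is $L\ge n$. Logarithms are binary, and $h$ is the binary entropy function. A *strategy* is a binary decision tree of queries in which at most one object reaches each leaf. The *version space* of a node is the set of objects that reach it. We write $\mathrm{OPT}$ for the least expected cost of a strategy in the model under discussion.

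In this section $G=(\mathcal N,\mathcal E)$ is a connected graph, every query costs one, and $Q$ is *admissible* if $G|_Q$ is connected. The empty set counts as connected. As in [13], a query may contain vertices that have already been ruled out. Note that $\mathrm{OPT}\ge\max\{1,\mathrm H[P]\}$.

We first record what follows from [4].

▶ **Lemma 1.** *For every nonempty $X\subseteq\mathcal N$, one can compute in polynomial time an admissible strategy that identifies a target drawn from $P$ conditioned on $X$ with at most $\mathrm H[P|_X]+1$ queries on average.*

An optimal strategy goes beyond its first $D$ queries with probability at most $\mathrm{OPT}/D$. Switching to Lemma 1 at that point therefore loses at most $\mathrm{OPT}/D$, and only the first $D$ levels have to be chosen with care.

The answers that the few likely vertices give on these levels can be enumerated. The unlikely vertices cannot be ignored, however small their total probability. They are needed to make the queries connected, and one of them sharing a leaf with a likely vertex forces an extra query for that vertex. This leads to the following problem.

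▶ **Definition 2.** Let $K\subseteq\mathcal N$ and $m\ge1$. A *type* is a subset of $\{1,\dots,m\}$. A *pattern* $\sigma$ on $(K,m)$ consists of a type $\sigma_x$ for each $x\in K$ and a family $\mathcal A$ of types. A *realization* of $\sigma$, in a graph whose vertex set contains $K$, assigns a type $\tau(v)$ to every vertex so that

1. $\tau(x)=\sigma_x$ for $x\in K$, and $\tau(v)\in\mathcal A$ for $v\notin K$;
2. each set $Q_u=\{v: u\in\tau(v)\}$, $1\le u\le m$, is connected.

▶ **Lemma 3.** *There is a procedure $\mathrm{Realize}(G,\sigma,s)$ that either returns a realization of $\sigma$ in $G$ or fails. Its running time is at most a function of $(|K|,m,s)$ times a fixed polynomial in $n$. There is also a function $s_0$ such that the procedure succeeds whenever a realization exists and $s\ge s_0(|K|,m)$.*

Consider a full binary tree with internal nodes $1,\dots,m$. A type determines a leaf of this tree: start at the root, and take the "yes" branch at node $u$ exactly when $u$ belongs to the type. Algorithm 1 uses patterns to prescribe which leaves the unlikely vertices may reach.

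---

**Algorithm 1** Stage$(D,s)$

**Input:** Connected graph $G$, distribution $P$, positive integers $D,s$.

1. Let $K=\{x: p_x\ge 2^{-D^2}\}$.
2. Enumerate every full binary tree $R$ of depth between 1 and $D$, every set $O$ of its leaves, and every choice of types $(\sigma_x)_{x\in K}$. Let $\mathcal A$ consist of the types that lead to $O$, and call $\mathrm{Realize}(G,\sigma,s)$.
3. For each call that succeeds, ask $Q_u$ at node $u$ of $R$. Continue with Lemma 1 at every leaf whose version space has at least two vertices.
4. Return the cheapest strategy found, if there is one.

---

Our main theorem is the following.

▶ **Theorem 4.** *There are a deterministic polynomial time algorithm and a function $\eta(n)\to0$ such that, for every connected graph on $n$ vertices and every $P$, the algorithm returns an admissible strategy whose expected number of queries is at most*
$$\min\{\mathrm H[P]+1,\ (1+\eta(n))\,\mathrm{OPT}\}.$$
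*Moreover, for every fixed $\epsilon>0$ there is a $(1+\epsilon)$-approximation algorithm with running time $O_\epsilon(L^c)$, where $c$ is an absolute constant.*

The first algorithm is explicit. However, $s_0$ comes from a well-quasi-ordering argument, so we obtain no effective bound on the decay of $\eta$. For the same reason, the algorithm for a fixed $\epsilon$ contains a constant whose existence we prove but which we do not compute.

**Proof.** The approximation guarantee is contained in the next lemma.

▶ **Lemma 5.** *For every $D$ there is a number $s(D)$ such that, on every input, Stage$(D,s(D))$ returns a strategy of cost at most $(1+6/D)\,\mathrm{OPT}$.*

**Proof.** We have $|K|\le2^{D^2}$ and $m<2^D$. Let $s(D)$ be the maximum of $s_0$ over this range.

Cut an optimal strategy at depth $D$, and let $R$ be the resulting tree. Let $O$ consist of all leaves of $R$ except those whose version space is a single vertex of $K$. For $x\in K$, let $\sigma_x$ be the set of nodes of $R$ whose query contains $x$. No vertex outside $K$ reaches a leaf outside $O$, so the optimal queries realize this pattern. Hence Algorithm 1 finds some realization of it.

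Let $Y^*$ and $Y$ be the leaves of $R$ that $t_*$ reaches under the optimal queries and under the queries found. They coincide when $t_*\in K$. Markov's inequality, applied to $\log(1/p_{t_*})$, gives
$$\beta:=\Pr[Y\ne Y^*]\ \le\ \delta:=\Pr[t_*\notin K]\ \le\ \mathrm H[P]/D^2\ \le\ \mathrm{OPT}/D^2. \tag{1}$$

Under the queries found, each leaf outside $O$ is still reached by exactly one vertex. Let $\mathrm{ALG}$ be the cost of the strategy built in step 3. Lemma 1 and the entropy lower bound, applied at each leaf of $R$, give
$$\mathrm{ALG}\le \mathbb E[\mathrm{depth}(Y)]+\mathrm H[t_*\mid Y]+\Pr[Y\in O],$$
$$\mathrm{OPT}\ge \mathbb E[\mathrm{depth}(Y^*)]+\mathrm H[t_*\mid Y^*].$$

We compare the right-hand sides term by term. The expected depths differ by at most $\delta D$.

If $t_*\in K$ and $Y^*\in O$, then the optimal strategy has not identified $t_*$ after $D$ queries. Therefore $\Pr[Y\in O]\le\delta+\mathrm{OPT}/D$.

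Both $Y$ and $Y^*$ are functions of $t_*$ and take at most $2^D$ values. By Fano's inequality,
$$\mathrm H[t_*\mid Y]-\mathrm H[t_*\mid Y^*]=\mathrm H[Y^*]-\mathrm H[Y]\le \mathrm H[Y^*\mid Y]\le h(\beta)+\beta D .$$
Gibbs' inequality against the distribution proportional to $(2^{-D},1)$ gives
$$h(\beta)\le\beta D+\log(1+2^{-D})\le\beta D+1/D.$$

Adding the three estimates, and using (1) and $\mathrm{OPT}\ge1$, we get
$$\mathrm{ALG}-\mathrm{OPT}\le3\delta D+\delta+\frac1D+\frac{\mathrm{OPT}}D\le\frac6D\,\mathrm{OPT}.\qquad◀$$

The number of choices in step 2 is bounded by a function of $D$. By Lemmas 1 and 3, Stage$(D,s)$ thus takes at most $g(D,s)L^c$ steps, for some function $g$ and an absolute constant $c$. Taking $D=\lceil6/\epsilon\rceil$ and $s=s(D)$ proves the second statement of the theorem.

For the first statement, run the stages in order of increasing $D+s$ and stop after $L^{c+1}$ steps in total. Return the cheapest strategy among those found and the one that Lemma 1 gives for $X=\mathcal N$. For fixed $D$, all stages up to $(D,s(D))$ take $O_D(L^c)$ steps together. Since $L\ge n$, they are completed as soon as $n$ exceeds a bound depending only on $D$. So for every $D$, the worst-case ratio is at most $1+6/D$ for all large $n$. ◀

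We next show that the optimum itself is hard to compute.

▶ **Theorem 6.** *Computing an optimal admissible strategy is strongly NP-hard, even if $G$ is bipartite and $P$ takes only two values. There is no fully polynomial approximation scheme unless P = NP.*

**Proof.** We reduce from Not-All-Equal 3-SAT [16]. By adding unused variables, assume that there are $\nu=2^{d-1}\ge2$ variables. Form a CNF formula $\Phi$ containing every given clause, its copy with all literals negated, and the clause $x\vee\bar x$ for every variable $x$. The instance is positive exactly when $\Phi$ is satisfiable. Moreover, the complement of a satisfying assignment of $\Phi$ also satisfies $\Phi$.

The graph has one vertex for each of the $2^d$ literals. Each clause of $\Phi$ has a vertex adjacent to its literals, and a hub is adjacent to all literals. Let $Z$ consist of the hub and the clause vertices. Give each literal weight $n^2$ and each vertex of $Z$ weight 1, and let $P$ be proportional to the weights. We claim that $\Phi$ is satisfiable if and only if some admissible strategy has total weighted depth less than $n^2(d2^d+2)$.

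Suppose that $\Phi$ is satisfiable, with true literals $T$ and false literals $F$. Every superset of $Z\cup T$ or of $Z\cup F$ is connected. First ask $Z\cup T$.

- After "no", halve $F$ with $d-1$ queries of the form $Z\cup T\cup F'$, where $F'\subseteq F$.
- After "yes", halve $T$ with $d-1$ queries of the form $Z\cup F\cup T'$, where $T'\subseteq T$.

All literals but one are now identified, and the last shares its version space with $Z$. Query that literal, and then search $Z$ with singletons. The depths of the literals sum to $d2^d+1$, and the depths of the vertices of $Z$ sum to less than $n^2$.

Conversely, suppose that a strategy meets the bound, and write the depth of literal $x$ as $d+e_x$. Then $\sum_x e_x\le1$. Since $Z\neq\emptyset$, Kraft's inequality gives $\sum_x2^{-e_x}<2^d$. Every integer $e$ satisfies $2^{-e}\ge1-e/2$, with slack at least $1/2$ when $e<0$. A negative $e_x$ would therefore give $\sum_x2^{-e_x}\ge2^d$. So all $e_x$ are nonnegative. They are not all zero, so exactly one equals 1 and the others vanish.

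The literals thus pass through all $2^d$ possible nodes of depth $d$, and all but one of these nodes are leaves. All of $Z$ passes through the remaining node. Consequently the first query separates a set of $\nu$ literals from a set $Z\cup T$, where $T$ consists of the other $\nu$ literals. The former set is independent and has at least two vertices, so the query is $Z\cup T$.

As $Z\cup T$ is connected, every clause has a literal in $T$. In particular, every variable has a literal in $T$, and exactly one because $|T|=\nu$. Hence $T$ is a satisfying assignment.

The weights and the threshold are polynomially bounded integers, which gives both assertions. ◀

## 4 Cost Function Constraints

Now every set may be queried, and $Q$ costs $C(|Q|)$ for a given non-decreasing, nonnegative rational function $C$. We put $C(0)=0$. We may assume $C(1)>0$, since otherwise singleton queries solve the problem for free. Order the objects so that $p_1\ge\dots\ge p_n$. For $0<\epsilon\le1$, set
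$$r=\lceil12/\epsilon\rceil,\quad \rho=1+\frac1r,\quad U=rn^2,\quad \Delta=(\lceil\log n\rceil+1)^2,\quad \delta=\frac1{r3^r}.$$

A query of size $j$ can be simulated by $j$ singleton queries, so we may replace $C(j)$ by $\min\{C(j),jC(1)\}$. This step also accommodates infinite costs for $j\ge2$, and hence the model of [1]. Next, scale the costs so that $C(1)=r$ and round them up to integers. At the loss of a factor $\rho$, we may therefore assume that $C$ is integral and
$$r=C(1)\le\dots\le C(n)\le rn. \tag{2}$$

We assemble our strategy from searches that may end by reporting that the target lies elsewhere.

▶ **Definition 7.** A *scan* on a set $X$ identifies the target if it lies in $X$, and reports failure otherwise. Scans are the expressions built by the following rules.

- The empty scan, on $X=\emptyset$, fails at once.
- If $A$ and $B$ are scans on disjoint sets, then $A;B$ is a scan on their union. It runs $A$, and runs $B$ if $A$ fails.
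- Let $A$ be a scan on $X$, and let $Z$ be disjoint from $X$ with $|Z|\le1$. The scan $\langle A,Z\rangle$ on $X\cup Z$ queries $X\cup Z$ and fails on "no". On "yes" it runs $A$, and names the element of $Z$ if $A$ fails.

We write $c_A(x)$ for the cost paid when the target is $x\in X$, and $\ell(A)$ for the cost of a failing run. The *height* of a scan is the height of its parse tree.

Costs depend only on sizes, so the elements of a scan may be viewed as *slots* that arbitrary objects can fill. *Restricting* a scan to a subset of its slots means deleting the other slots from all the sets $Z$. This increases neither $\ell$, nor the height, nor the cost of a remaining slot. Induction on the expression shows that $\ell(A)=0$ if $X=\emptyset$, and that otherwise
$$\ell(A)\le\max_{x\in X}c_A(x). \tag{3}$$

▶ **Definition 8.** A *window* $W$ is a set of $r^2$ consecutive integers, and its largest member is its *top*. A *profile* is a vector $a=(a_j)_{j\in W}$ of nonnegative integers with $|a|=\sum_ja_j\le n$. Let $s,f\in\{0,\dots,U\}$. A scan $A$ *witnesses* the triple $(a,s,f)$ if $s+\ell(A)\le f$ and its slots can be divided into classes $j\in W$ so that class $j$ has $a_j$ slots, each satisfying $s+c_A(x)\le\rho^j$.

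In other words, the scan starts at time $s$, meets the deadline $\rho^j$ for class $j$, and reports failure by time $f$.

To keep the number of profiles small, let $[a]$ be obtained by rounding each coordinate down to its leading $1+\lceil\log(\Delta/\delta)\rceil$ binary digits. Then $(1-\delta/\Delta)a\le[a]\le a$. We derive triples by three rules, applied only when all vectors involved are profiles and all times lie in $\{0,\dots,U\}$.

- **(R0)** Derive $(0,s,s)$.
- **(R1)** From $(a,s,u)$ and $(b,u,f)$, derive $([a+b],s,f)$.
- **(R2)** From $(a,f,u)$, derive $([a+z],s,f)$ if $s+C(|a+z|)\le f$. Here $z$ is either zero or the unit vector of a class $j$ with $u\le\rho^j$.

---

**Algorithm 2** Approximation scheme for size-dependent costs

**Input:** $P$, $\epsilon$ and costs satisfying (2), with $n>2^r$.

(Phase one) For each window meeting $\{1,\dots,\lceil\log_\rho U\rceil\}$, compute all derivable triples with one witness each. For the witness $A$ of each triple $(a,0,f)$, put $A;A'$ into a library, where $A'$ is a copy of $A$ on new slots.

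(Phase two) Build a directed graph on $\{0,\dots,n\}$. Let $B$ be a library scan with slot costs $\theta_1\le\theta_2\le\cdots$. For all $k<k'$ such that $B$ has at least $k'-k$ slots, add an arc $k\to k'$ of weight
$$\sum_{i=1}^{k'-k}p_{k+i}\theta_i+\ell(B)\sum_{x>k'}p_x. \tag{4}$$

(Phase three) Find a shortest path from 0 to $n$. For each of its arcs, place the objects $k+1,\dots,k'$, in order, in the cheapest slots of $B$, and restrict $B$ to these slots. Run the resulting scans one after another.

---

▶ **Theorem 9.** *For every non-decreasing cost function $C$ and every $0<\epsilon\le1$, a strategy of expected cost at most $(1+\epsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{O(1/\epsilon^3)}L^{O(1)}$.*

**Proof.** Until the last step, $\mathrm{OPT}$ refers to the costs in (2). We use three lemmas, proved in the appendix. The first disposes of small instances.

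▶ **Lemma 10.** *If $n\le2^r$, a strategy of cost at most $\rho^2\,\mathrm{OPT}$ can be found in time $2^{O(r^3)}L^{O(1)}$.*

Assume from now on that $n>2^r$. A good strategy may be very deep, but it can be written as a shallow expression.

▶ **Lemma 11.** *There is a scan $S$ on $\mathcal N$ of height at most $\Delta$ with $c_S(1)\le\dots\le c_S(n)\le U$ and $\sum_xp_xc_S(x)\le\rho\,\mathrm{OPT}$.*

Small height keeps the rounding errors from accumulating.

▶ **Lemma 12.** *Every derivable triple has a witness, and phase one takes time $2^{O(r^3)}L^{O(1)}$. Suppose that a scan $A^*$ of height at most $\Delta$, with all slot costs at most $U$, witnesses $(a^*,0,\ell(A^*))$. Then some triple $(a,0,\ell(A^*))$ with $(1-\delta)a^*\le a\le a^*$ is derivable.*

The bound on the running time follows. By (4), the expected cost of the output is at most the weight of the shortest path. It remains to exhibit a light path.

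Let $j(x)=\lceil\log_\rho c_S(x)\rceil$ be the class of object $x$. Partition the integers into windows, choosing one of the $r^2$ offsets uniformly at random. The objects whose classes lie in one window form an interval of $\mathcal N$, and these intervals appear in the order of the windows. We choose one arc for each nonempty interval.

Fix such an interval. Let $g$ be the top of its window, and let $a^*_j$ be the number of objects of class $j$. Let $A^*$ be the restriction of $S$ to the interval. It witnesses $(a^*,0,\ell(A^*))$, and $\ell(A^*)\le\min\{U,\rho^g\}$ by (3). By Lemma 12, the library contains a scan $B=A;A'$ where $A$ witnesses $(a,0,\ell(A^*))$ and $(1-\delta)a^*\le a\le a^*$. In particular, $\ell(B)\le2\rho^g$.

Place the $a_j$ most probable objects of class $j$ in the class $j$ slots of $A$. At most $\delta a^*_j\le a_j$ objects of the class remain, and we place them in the class $j$ slots of $A'$. They carry at most a $\delta$ fraction of the probability of their class. Their cost exceeds $\rho^j$ by at most
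$$\ell(A)\le\rho^g\le\rho^{r^2}\rho^j\le3^r\rho^j.$$
So the average cost of class $j$ inside $B$, weighted by $P$, is at most $(1+\delta3^r)\rho^j=(1+1/r)\rho^j$. The sorted placement used in (4) is at least as good for the interval as a whole.

The chosen arcs form a path from 0 to $n$ of weight at most
$$\sum_xp_x\Big((1+1/r)\rho^{j(x)}+2\sum_{\text{tops }g<j(x)}\rho^g\Big).$$
Each integer is a top with probability $1/r^2$, and $\sum_{g<j}\rho^g=r\rho^j$. Hence, for some offset, the weight is at most
$$(1+3/r)\sum_xp_x\rho^{j(x)}\le(1+3/r)\,\rho\sum_xp_xc_S(x)\le(1+3/r)\,\rho^2\,\mathrm{OPT}.$$
Including the factor lost in (2), the ratio is at most $(1+3/r)\rho^3\le e^{6/r}\le e^{\epsilon/2}\le1+\epsilon$. ◀

## 5 Submodular Constraints

Finally, let a query $Q$ cost $C_{sub}(Q)$, where $C_{sub}$ is non-decreasing and submodular. The algorithm accesses this function through a value oracle and outputs a strategy. We call the oracle calls *evaluations*, to distinguish them from the queries of the strategy. The ratio $O(\log n)$ of [13, Theorem 20] cannot be improved by more than a constant factor.

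▶ **Theorem 13.** *Fix $0<\gamma<1$. Let $n$ be a sufficiently large power of two, and let $P$ be uniform. Suppose that, for every matroid rank function $C_{sub}$, a randomized algorithm makes at most $q$ evaluations and, with probability at least $1/2$, outputs a strategy of cost at most $\frac\gamma5\log n\cdot\mathrm{OPT}$. Then $q\ge\exp(\Omega(n^{1-\gamma}/\log n))$.*

**Proof.** Put $d=\log n$, $k=\lceil\log d\rceil$ and $M=2^{\lceil(1-\gamma)d\rceil}$. For large $n$ we have $2k\le d$ and $2^k\le M$.

Label the objects by a uniformly random bijection $\pi:\mathcal N\to\{0,1\}^d$. For $0\le i\le k$, a *block of level $i$* consists of all objects whose labels have a given prefix of length $2i$. Call a set independent if, for every $i$, it has at most $M/2^i$ objects in each block of level $i$. The blocks form a laminar family, so this defines a matroid. Let $C_\pi$ be its rank function, and let $C_0(Q)=\min\{|Q|,M\}$.

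Under $C_\pi$, every subset of a block of level $i$ costs at most $M/2^i$. We can descend through the blocks with three queries per level, and finish by binary search inside a block of level $k$. Therefore
$$\mathrm{OPT}\le\sum_{i=1}^k\frac{3M}{2^i}+\frac{dM}{2^k}\le4M. \tag{5}$$
The next two lemmas say that $C_\pi$ is hard to tell from $C_0$, and that searching under $C_0$ is expensive.

▶ **Lemma 14.** *For each fixed set $Q$, we have $\Pr_\pi[C_\pi(Q)\ne C_0(Q)]\le\beta:=8d^2e^{-M/(12d)}$.*

▶ **Lemma 15.** *Under $C_0$, every strategy has expected cost at least $M\log\frac{n}{M\log(en)}$.*

Fix the random bits of the algorithm and run it on $C_0$, which is also a matroid rank function. At most $n-1$ nodes of its output split their version space. With probability at least $1-(q+n)\beta$, the function $C_\pi$ agrees with $C_0$ on the queries at these nodes and on all evaluated sets.

In that event the algorithm outputs the same strategy for $C_\pi$. Apply Lemma 15 to this strategy with its non-splitting nodes removed. Together with (5), this shows that its ratio is at least
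$$\frac{\gamma d-1-\log\log(en)}4>\frac{\gamma d}5 .$$
Averaging over the random bits gives $(q+n)\beta\ge1/2$, which is the claimed bound. ◀

## 6 Conclusion

The three models of [13] fall into two groups. With connected queries or size-dependent costs, every ratio above one is attainable in polynomial time. With submodular costs given by an oracle, a logarithmic loss is unavoidable.

For graphs, it remains open to bound the dependence on $\epsilon$ effectively, and to decide whether an additive error of $\epsilon$ can be achieved. For size-dependent costs, we do not know whether the exact problem is NP-hard or whether it has a fully polynomial scheme.

## References

1. R. Bruno and U. Vaccaro. Twenty questions with small sets: optimal strategies, a one-bit approximation, and entropy bounds. arXiv:2612.21837, 2026.
2. V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, and M. K. Mohania. Decision trees for entity identification: approximation algorithms and hardness results. *ACM Trans. Algorithms*, 7(2), 2011.
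3. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.
4. Y. Dagan, Y. Filmus, A. Gabizon, and S. Moran. Twenty (simple) questions. In *STOC*, 2017. arXiv:1611.01655.
5. M. R. Fellows and M. A. Langston. Nonconstructive tools for proving polynomial-time decidability. *J. ACM*, 35(3), 1988.
6. M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.
7. A. Gupta, V. Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. In *ICALP*, 2010.
8. B. Harris, V. Nagarajan, and R. Tan. Sequential testing with subadditive costs. arXiv:2501.18010, 2025.
9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
10. P. van 't Hof, D. Paulusma, and G. J. Woeginger. Partitioning graphs into connected parts. *Theor. Comput. Sci.*, 410, 2009.
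11. L. Hyafil and R. L. Rivest. Constructing optimal binary decision trees is NP-complete. *Inform. Process. Lett.*, 5(1), 1976.
12. O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22(4), 1975.
13. A. Karbasi and M. Zadimoghaddam. Constrained binary identification problem. In *STACS*, 2013.
14. T. Korhonen, M. Pilipczuk, and G. Stamoulis. Minor containment and disjoint paths in almost-linear time. arXiv:2404.03958, 2024.
15. E. Protopapas, D. M. Thilikos, and S. Wiederrecht. Colorful minors. arXiv:2507.10467, 2025.
16. T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.
17. R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. In *SODA*, 2014. arXiv:1307.4289.
18. Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 40(6), 2011.
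19. M. Szyfelbein. Average case graph searching in non-uniform cost models. arXiv:2603.17916, 2026.

## A Proofs

### Proof of Lemma 1

Order the vertices as a breadth-first search discovers them. Every prefix of this order is connected, and so is every singleton. Give $X$ the induced order. A comparison query on $X$ is then implemented by a prefix of $\mathcal N$, and an equality query by a singleton. Now apply [4, Theorem 3.1], stated in Section 2.

### Proof of Lemma 3

A *colorful graph* $(F,\psi)$ assigns to each vertex a subset of a finite palette $\Pi$. A *model* of $(F,\psi)$ in $(J,\chi)$ is a family of disjoint, nonempty, connected sets $B_w\subseteq V(J)$, one for each $w\in V(F)$, such that

- an edge of $J$ joins $B_w$ and $B_{w'}$ whenever $ww'$ is an edge of $F$;
- every color in $\psi(w)$ appears on some vertex of $B_w$.

If a model exists, $(F,\psi)$ is a *colorful minor* of $(J,\chi)$. We use two results.

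**(a)** [15, Theorem 1.1] For a fixed palette, the colorful minor relation is a well-quasi-order. Hence every class of colorful graphs has a finite subclass such that each member of the class contains a member of the subclass as a colorful minor.

**(b)** [15, Theorem 1.5] There is an algorithm deciding whether $(F,\psi)$ is a colorful minor of $(J,\chi)$, in time bounded by a function of $|\Pi|+|V(F)|$ times a fixed polynomial in the size of $J$.

The test in (b) also yields a model. Keep deleting a vertex or contracting an edge of $J$, uniting color sets on contraction, as long as the answer stays positive. When no such step is possible, exactly $|V(F)|$ vertices remain, since otherwise a model would leave a vertex unused or have a set $B_w$ containing an edge. Find a model there by exhaustive search and undo the contractions. This uses $O(n^3)$ tests.

*The coloring.* Let $J=G-K$. For a component $Z$ of $J$, let $\partial Z$ be its set of neighbours in $K$. Call $Z$ *rare* if at most $m$ components have neighbourhood $\partial Z$, and *common* otherwise. The set $\mathcal R$ of rare components has at most $m2^{|K|}$ members.

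Take the disjoint union of $K$ and $\mathcal R$ as the palette. For $v\in V(J)$, let $\chi(v)$ consist of the neighbours of $v$ in $K$, together with the component of $v$ if that component is rare.

For a colorful graph $(F,\psi)$ on this palette, form a graph $F^+$ from the disjoint union of $F$ and $G|_K$ by joining each $w\in V(F)$ to the vertices of $\psi(w)\cap K$. Call $(F,\psi)$ *good* if $\sigma$ has a realization in $F^+$ and every color of $\mathcal R$ appears in $F$.

A *default type* for a component $Z$ is a type in $\mathcal A$ that is contained in $\bigcup_{x\in\partial Z}\sigma_x$.

*The procedure.* Fail if some common component has no default type. Otherwise, enumerate by exhaustive search all good colorful graphs with at most $s$ vertices, and test each for being a colorful minor of $(J,\chi)$. Fail if none is.

Otherwise we have a good graph $(F,\psi)$, a realization $\tau'$ in $F^+$, and a model $(B_w)$. Repeatedly add an unused vertex to an adjacent set $B_w$, until the model covers every component of $J$ that it meets. It meets every rare component, because the color of that component appears in $F$. Return the following assignment $\tau$.

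- Each $x\in K$ gets $\sigma_x$.
- Each vertex of $B_w$ gets $\tau'(w)$.
- In each component missed by the model, all vertices get the same default type of that component.

The running time is as claimed.

*The output is a realization.* Condition 1 of Definition 2 is immediate. For condition 2, fix $u$ and let $Q'_u=\{v:u\in\tau'(v)\}$, which is connected in $F^+$. Replace each $w\in Q'_u\setminus K$ by $B_w$. The result is connected in $G$, because every $B_w$ is connected and every edge of $F^+$ is represented by an edge of $G$.

The set $Q_u$ consists of this set and of the missed components whose default type contains $u$. Each such component is adjacent to some $x\in K$ with $u\in\sigma_x$, that is, to a vertex of $Q'_u\cap K$. So $Q_u$ is connected.

*The procedure succeeds for large $s$.* Suppose that $\sigma$ has a realization $\tau$ in $G$, with sets $Q_1,\dots,Q_m$.

Let $Z$ be a common component. At least $m+1$ components have neighbourhood $\partial Z$, so one of them, say $Z'$, contains no nonempty $Q_u$ entirely. Take any $v\in Z'$. For each $u\in\tau(v)$, the connected set $Q_u$ meets $Z'$ and is not contained in it, so it contains a vertex of $\partial Z'=\partial Z$. Thus $\tau(v)$ is a default type for $Z$.

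Since $J^+=G$, the graph $(J,\chi)$ is itself good. By (a), it has a good colorful minor whose number of vertices is bounded in terms of the class of good graphs alone. Up to renaming colors, this class is determined by $m$, $\sigma$, $G|_K$ and $|\mathcal R|$. For given $|K|$ and $m$, these data have finitely many possibilities. Let $s_0(|K|,m)$ be a positive integer at least as large as all the corresponding bounds.

### Proof of Lemma 10

Let $w_x$ be $\max\{p_x,1/(nU)\}$ rounded up to a power of $\rho$. There are $O(r\log(nU))=O(r^2)$ distinct weights. Describe a version space by the vector $a$ counting its objects of each weight, and let $w(a)$ be its total weight.

Queries may be assumed to lie inside the version space. The least weighted cost $V(a)$ therefore vanishes for $|a|=1$, and otherwise satisfies
$$V(a)=\min_{0\le b\le a,\ b\ne0,\,a}\{w(a)C(|b|)+V(b)+V(a-b)\}.$$
There are $(n+1)^{O(r^2)}=2^{O(r^3)}$ pairs $(a,b)$, so we can find a strategy that is optimal for $w$ in the stated time.

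Since $w_x\ge p_x$, the cost of this strategy under $P$ is at most its weighted cost. A strategy optimal for $P$ asks fewer than $n$ queries on every path, and so charges each object at most $U$. Its weighted cost is therefore at most $\rho(\mathrm{OPT}+1)$. This is at most $\rho^2\,\mathrm{OPT}$, because $\mathrm{OPT}\ge r$.

### Proof of Lemma 11

Take an optimal strategy. Intersect each query with its version space, and replace it by its complement in the version space if that is smaller. Drop empty queries. No cost increases, and every query now contains at most half of its version space.

Consider a node with version space $X$, and let $x$ be the object reached from it by answering "no" throughout. We claim that the subtree at this node consists of a scan on $X\setminus\{x\}$, followed by naming $x$ on failure, and that this scan has height at most $(\lceil\log n\rceil+1)\lfloor\log|X|\rfloor$.

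For $|X|=1$, use the empty scan. Otherwise, let $Q_1,\dots,Q_k$ be the queries on the path to $x$. By induction, the "yes" subtree of $Q_i$ is given by a scan $A_i$ and an object $x_i$. The required scan is
$$\langle A_1,\{x_1\}\rangle;\ \dots\ ;\langle A_k,\{x_k\}\rangle .$$
The operation ";" is associative, so we may group it as a balanced binary tree. The height then exceeds the largest height of an $A_i$ by at most $\lceil\log n\rceil+1$. Since $|Q_i|\le|X|/2$, the claim follows.

Let $A$ and $x$ be the scan and the object obtained at the root, and put $S=A;\langle\emptyset,\{x\}\rangle$. Its height is at most $\Delta$. Only $x$ pays more than before, by $C(1)=r$. A "no" keeps at least half of the version space, so $x$ already paid for at least $\log n>r$ queries, each of cost at least $r$. Its cost therefore grows by a factor of at most $\rho$.

Every run of $S$ has at most $n$ queries and so costs at most $U$. Finally, reassign the objects to the slots in order of cost. This does not increase the expectation.

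### Proof of Lemma 12

*Witnesses.* The empty scan witnesses (R0). If $A$ and $B$ witness the premises of (R1), then $A;B$ witnesses $(a+b,s,f)$, because $B$ starts no later than time $u$.

Suppose that $A$ witnesses the premise $(a,f,u)$ of (R2). Let $Z$ be empty if $z=0$, and a new slot of class $j$ otherwise. When $\langle A,Z\rangle$ starts at time $s$, its first query ends by time $f$. Hence it reports failure by time $f$, the slots of $A$ meet their deadlines, and the new slot, if any, is named by time $u\le\rho^j$. So it witnesses $(a+z,s,f)$.

In both rules, restriction gives a witness for the rounded profile.

*Running time.* We *trim* scans as follows. Replace every subexpression without slots by the empty scan, drop empty operands of ";", and replace $\langle\langle A,Z\rangle,\emptyset\rangle$ by $\langle A,Z\rangle$. Trimming preserves $\ell$ and increases neither the height nor any slot cost. A trimmed scan with at most $n$ slots has size $O(n)$, and we store witnesses in this form.

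A rounded coordinate has $O((\Delta/\delta)\log n)=2^{O(r)}\log^3n$ possible values. By the inequality $(\ln n)^k\le k!\,n$, the number of rounded profiles for one window is at most
$$2^{O(r^3)}(\log n)^{3r^2}\le2^{O(r^3)}n.$$
There are $(U+1)^2$ pairs of times and $O(r^2+r\log U)$ windows. Closing the set of triples under the three rules takes time polynomial in these quantities.

*Approximation.* We may assume that $A^*$ is trimmed and has at least one slot. Fix its division into classes. For a subexpression $B$, let $a^B$ be its profile and let $s_B$ be the cost already paid when a run of $A^*$ enters $B$.

If $B$ has slots, then (3) gives $s_B+\ell(B)\le U$. If it has none, it is the empty scan inside some $\langle\emptyset,\{x\}\rangle$, and $s_B+\ell(B)=c_{A^*}(x)\le U$. So all times used below lie in the permitted range.

We show by induction that if $B$ has height $i$, then some triple $(a,s_B,s_B+\ell(B))$ with
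$$(1-\delta/\Delta)^i\,a^B\le a\le a^B$$
is derivable. For the empty scan, use (R0). For $B=B_1;B_2$, we have $s_{B_1}=s_B$ and $s_{B_2}=s_B+\ell(B_1)$, so (R1) applies to the two triples given by induction.

For $B=\langle B_1,Z\rangle$, let $z$ be the profile of $Z$. Induction gives a triple $(a,f,u)$ with $a\le a^{B_1}$, where
$$f=s_{B_1}=s_B+C(|a^{B_1}+z|)=s_B+\ell(B),\qquad u=f+\ell(B_1).$$
Monotonicity of $C$ gives $s_B+C(|a+z|)\le f$. If $Z=\{x\}$ has class $j$, then $u=c_{A^*}(x)\le\rho^j$. So (R2) applies.

In both cases, rounding loses at most one further factor $1-\delta/\Delta$. Taking $B=A^*$ and using $(1-\delta/\Delta)^\Delta\ge1-\delta$ finishes the proof.

### Proof of Lemma 14

We always have $C_\pi\le C_0$. Fix a subset $Q'\subseteq Q$ of size $\min\{|Q|,M\}$. If $Q'$ is independent, then $C_\pi(Q)=C_0(Q)$. The constraint of level 0 holds by the choice of $Q'$.

A block of level $i\ge1$ has capacity $\kappa=M/2^i\ge M/(2d)$. The size of its intersection with $Q'$ is hypergeometric, with mean at most $M/4^i\le\kappa/2$. The Chernoff bound holds for sampling without replacement [9], so the capacity is exceeded with probability at most $e^{-\kappa/6}\le e^{-M/(12d)}$. There are at most $2\cdot4^k\le8d^2$ blocks, and a union bound gives the lemma.

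### Proof of Lemma 15

Put $m_0=M\log(en)$. We show by induction on $m$ that identifying a uniform target in a version space of size $m$ costs at least $M\log(m/m_0)$. This is trivial for $m\le m_0$.

Let $m>m_0$. We may assume that the first query contains $a$ objects of the version space, with $0<a<m$. It costs at least $\min\{a,M\}$. We have $h(a/m)\le1$, and also
$$h(a/m)\le\frac am\log\frac{em}a\le\frac{a\log(en)}{m_0}=\frac aM .$$
So the query costs at least $Mh(a/m)$. By induction, the total expected cost is at least
$$Mh(a/m)+\frac amM\log\frac a{m_0}+\frac{m-a}mM\log\frac{m-a}{m_0}=M\log\frac m{m_0}.$$
Taking $m=n$ proves the lemma.
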